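\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=0.94in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathsf U}
\newcommand{\I}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cH}{\mathcal H}
\newcommand{\bH}{\mathbf H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
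\newcommand{\cE}{\mathcal E}
\newcommand{\sN}{\mathsf N}
\newcommand{\su}{\mathsf u}
\newcommand{\Ket}[1]{|#1\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The critical window of unitary channel tomography in diamond distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown $d$-dimensional unitary channel can be learned to diamond distance $\eps$ from $8\pi d^2/\eps$ parallel queries [He, Li, and Yang, 2026], and this order of growth is optimal. Such a bound does not describe how the task passes from impossible to feasible as queries are added. We determine this transition. With $\alpha=\arcsin(\eps/2)$, the number of queries necessary and sufficient for success probability $p\in(0,1)$ is
\[
\frac{d^2}{2}\Big(\frac{\pi}{\alpha}-1\Big)+\frac{d\ln d}{2\pi\alpha}\Big(\ln\frac{\ln d}{2\pi^2\ln(1/p)}+o(1)\Big)
\]
as $d\to\infty$, uniformly in $0<\eps<2$. The optimal success probability therefore converges to the Gumbel distribution function in a window of width $\Theta(d\log d/\eps)$. Below the window it decays as a power of $d$ whose exponent is a dilogarithm. With the first term alone as the budget, it equals $d^{-1/24+o(1)}$. A parallel protocol attains these bounds, and no sequential protocol improves on them, even with controlled queries.
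\end{abstract}

\tableofcontents

\section{Introduction}

Characterizing the evolution of a closed $d$-level system amounts to learning a unitary channel $\mathcal U(\cdot)=U(\cdot)U^\dagger$ from black-box queries. When the estimate must be reliable on every input, the appropriate error measure is the diamond distance. Haah, Kothari, O'Donnell, and Tang \cite{HKOT23} showed that error $\eps$ costs $\Theta(d^2/\eps)$ sequential queries. He, Li, and Yang \cite[Theorem 1.1]{HLY26} then reached success probability $2/3$ with at most $8\pi d^2/\eps$ queries made in a single parallel layer. Most recently, Schmidhuber and Harrow \cite{SH26} found the optimal order $\Theta(d(d+\log(1/\delta))/\eps)$ for failure probability $\delta$.

The last result says that a constant factor in the budget takes the failure probability from $1/3$ to $e^{-d}$. This suggests that the passage from failure to success happens on a scale much finer than $d^2/\eps$. Even the optimal leading constant would leave that scale unresolved. We therefore ask:

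\begin{center}
\textit{At which number of queries does unitary channel tomography become feasible, how wide is the transition, and what is the best success probability inside it?}
\end{center}

We answer all three parts. Let $P(d,\eps,n)$ be the largest value of $\inf_U\Pr[\|\widehat{\mathcal U}-\mathcal U\|_\diamond\le\eps]$ over protocols that make at most $n$ queries and output a unitary $\widehat U$. The protocols may be sequential and adaptive, with arbitrary ancillas, and each query may be to $U$ or to controlled-$U$. As in \cite{HLY26}, the diamond distance takes values in $[0,2]$. Let $Q(d,\eps,p)$ be the least $n$ with $P(d,\eps,n)\ge p$.

\begin{theorem}[Query complexity of unitary channel tomography]\label{thm:main}
Fix $0<p<1$ and write $\alpha=\arcsin(\eps/2)$. As $d\to\infty$, uniformly in $0<\eps<2$,
\[
Q(d,\eps,p)=\frac{d^2}{2}\Big(\frac{\pi}{\alpha}-1\Big)+\frac{d\ln d}{2\pi\alpha}\Big(\ln\frac{\ln d}{2\pi^2\ln(1/p)}+o(1)\Big).
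\]
This number of queries suffices even with only parallel, uncontrolled access to $\mathcal U$.
\end{theorem}

The first term is what a phase-space count predicts. It is at most $\pi d^2/\eps$, an eighth of the bound in \cite{HLY26}. The substance of the theorem lies in the second term, which carries all the dependence on $p$. We derive it from a description of the success probability over a wider range. Put
\[
\rho=\frac\alpha\pi,\qquad \Lambda=\frac{\ln d}{2\pi^2},\qquad \ell(u)=\ln(1+e^{-u}),\qquad \cL(y)=\int_y^\infty\ell(u)\dd u=-\mathrm{Li}_2(-e^{-y}),
\]
and define the \emph{offset} $y$ of a budget $n$ by
\begin{equation}\label{eq:offset}
n=n(y):=\frac{d^2(1-\rho)}{2\rho}+\frac{d\Lambda}{\rho}\,y=\frac{d^2}{2}\Big(\frac{\pi}{\alpha}-1\Big)+\frac{d\ln d}{2\pi\alpha}\,y .
\end{equation}

\begin{theorem}[Optimal success probability]\label{thm:profile}
Fix $C_0>0$. As $d\to\infty$, uniformly over $0<\eps<2$ and over all $n$ with offset $-C_0\le y\le\ln\ln d+C_0$,
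\[
\ln\frac1{P(d,\eps,n)}=(1+o(1))\,\Lambda\,\cL(y).
\]
\end{theorem}

Since $\cL(y)\sim e^{-y}$ as $y\to\infty$, the offset $y=\ln\Lambda+x+o(1)$ gives the Gumbel law
\begin{equation}\label{eq:gumbel}
P(d,\eps,n)\longrightarrow\exp(-e^{-x}).
\end{equation}
Theorem~\ref{thm:main} follows, because $P$ is monotone in $n$ and is attained by a parallel protocol (Lemma~\ref{lem:poly}). At offset $o(1)$, the value $\cL(0)=\pi^2/12$ gives $P=d^{-1/24+o(1)}$. So the leading term alone is an insufficient budget, and it stays insufficient after adding any fixed multiple of $d\ln d/\eps$.

Our results concern query counts as $d\to\infty$. We do not treat queries to $U^\dagger$, and we make no claim about gate complexity.

\subsection{Prior work}

To our knowledge, neither the width nor the shape of the transition has been determined before. We review the closest results and the sources of the ideas we use.

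\paragraph{Tomography in diamond distance.} Alongside \cite{HLY26}, Scully and Zhou \cite{SZ26} gave a parallel protocol with $\cO(d^2\log d/\eps)$ queries. The work \cite{SH26} also supplies efficient circuits and covers isometries. For general channels, the optimal order is now known in all regimes \cite{CGO26,CO26}. All of these bounds are tight at best up to constant factors.

\paragraph{Covariant estimation.} Chiribella, D'Ariano, and Perinotti \cite{CDP08} proved that parallel strategies are optimal for estimating a group action under an invariant cost; see also \cite{BCD10}. Lemma~\ref{lem:poly} is a version of this fact. From \cite{HLY26} we take the idea of designing the probe as a state of $d$ fermions on a circle. That paper fills the $d$ lowest sine modes of a frequency band. We fill a different set of modes, adapted to the endpoints of the target arc.

\paragraph{Analytic tools.} Logarithmic corrections to phase-space counts go back to time and frequency limiting \cite{LW80}, and Lemma~\ref{lem:count} is a half-line variant of that phenomenon. Its proof uses the factorization behind Rosenblum's spectral theory of Toeplitz operators \cite{Ros65}. The operator $\su$ below corresponds to the modular Hamiltonian of a chiral fermion on an interval \cite{CH09}. Lemma~\ref{lem:traces} uses the Kato--Putnam positive commutator method \cite{Kat68}, with a rank-one commutator modeled on Voiculescu's dual systems \cite{Voi98}. Density bounds for analytic multiples of a Vandermonde determinant are known as incompressibility estimates in the quantum Hall literature \cite{LRY19}, and Lemma~\ref{lem:exclusion} is in the same spirit. Its last step is the convexity argument of Laptev and Safarov \cite{LS96}. Lemma~\ref{lem:interp} follows the principle that Toeplitz operators invariant under a symmetric subgroup are diagonalized by harmonic analysis on that subgroup \cite{DOQ15}.

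\subsection{Applications}

\subsubsection{The best accuracy for a given budget}

Uniformity in $\eps$ lets us treat the number of queries as given.

\begin{corollary}
Fix $0<p<1$, and let $\eps_p$ be the infimum of the errors achievable with probability $p$ from $n$ queries. As $d\to\infty$, uniformly in $n\ge d^2$,
\[
\arcsin\frac{\eps_p}{2}=\frac{\pi d^2}{2n+d^2}\Big[1+\frac{\ln d}{\pi^2d}\Big(\ln\frac{\ln d}{2\pi^2\ln(1/p)}+o(1)\Big)\Big].
\]
\end{corollary}
\begin{proof}
Solving \eqref{eq:offset} gives $\rho=(d^2+2d\Lambda y)/(2n+d^2)$, which lies in $(0,1/2)$ for the relevant $y$. Apply \eqref{eq:gumbel} with $x$ slightly above and slightly below $-\ln\ln(1/p)$, and use that $P$ is monotone in $\eps$.
\end{proof}

\subsubsection{Boundary-regime channel tomography}

The upper bound transfers to channels by the reduction used in \cite{HLY26}.

\begin{corollary}
A channel with input dimension $d_1$, output dimension $d_2$, and Kraus rank at most $r$, where $rd_2=d_1$, can be learned to diamond distance $\eps$ with probability $2/3$ from $Q(d_1,\eps,2/3)$ parallel queries.
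\end{corollary}
\begin{proof}
Every dilation with an $r$-dimensional environment is a $d_1$-dimensional unitary. Learning it and tracing out the environment solves the task, since a partial trace does not increase the diamond distance. By \cite[Theorem 1.5]{CGO26}, an estimation task solvable with $n$ parallel queries to an arbitrary dilation is solvable with $n$ parallel queries to the channel.
\end{proof}

\subsection{Technical overview}

This subsection is informal, and the proofs do not rely on it.

\paragraph{Where the window comes from.} In the fermionic picture, positions are the eigenphases of $\widehat U^\dagger U$. Frequencies are nonnegative integers whose sum is $n+\binom d2$. The protocol succeeds if all positions lie in an arc occupying a fraction $\rho$ of the circle. Such an arc holds about $\rho$ modes per unit frequency, which explains the leading term.

A mode with only nonnegative frequencies cannot vanish outside the arc. We label modes by the log-odds $u$ of being found inside. Each length scale near an endpoint contributes equally to the poorly confined modes, and in total there are $\Lambda$ of them per unit of $u$. Using only the modes with $u>y$ moves $\Lambda y$ particles to the top frequency $d/\rho$, at a cost of $d\Lambda y/\rho$ queries. All particles then lie in the arc with probability about $\exp(-\Lambda\int_y^\infty\ell)$.

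\paragraph{Why no protocol does better.} There are two obstacles. First, a general protocol corresponds to a polynomial on $\U(d)$ that need not be a class function, so it has no fermionic description. We recover the variables $u$ from a $\mathrm{GL}_d(\C)$ symmetry of the arc. In these variables the wavefunction is band-limited and vanishes on the diagonals, and this is enough for an exact exclusion principle. An exponential moment bound for polynomials then relates the variables $u$ to the degree.

Second, the diamond distance leaves the position of the arc free. A union bound over positions would lose a factor that hides the window. We locate an endpoint with a weak analytic filter, at a cost of only $1+o(1)$ in probability.

\section{Preliminaries}

From now on $C_0$ is fixed and $d$ is large. Two auxiliary constants, $\eta$ and $B$, are held fixed while $d\to\infty$. Asymptotic notation may depend on these three constants, but is uniform in $\eps$ and $y$. We write $\tO(X)$ for $\cO(X(\ln\ln d)^c)$ with an absolute constant $c$. A quantity is \emph{negligible} if it is smaller than every fixed power of $1/d$. In the range of Theorem~\ref{thm:profile},
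\begin{equation}\label{eq:range}
\ell(y)\asymp\cL(y)\asymp e^{-y},\qquad \Lambda\cL(y)=\Omega(1),
\end{equation}
with constants depending only on $C_0$.

The circle $\T=\R/2\pi\mathbb Z$ carries the normalized measure $\nu$, and $\widehat V_m$ are the Fourier coefficients of $V$. If $W$ has eigenphases $\theta_j$, we put $\tr V(W)=\sum_jV(\theta_j)$. Integrals over $\U(d)$ use Haar probability measure. For an arc $I$, the set of unitaries with all eigenphases in $I$ is $\cB(I)$. We write $\Delta$ for the Vandermonde determinant and $\|\cdot\|_2$ for the $L^2$ or Hilbert--Schmidt norm. By \cite[Section 4.1]{HLY26}, following \cite{HKOT23}, $\|\widehat{\mathcal U}-\mathcal U\|_\diamond\le\eps$ holds exactly when $W=\widehat U^\dagger U$ belongs to
\[
\mathsf E_\eps=\{W:\text{some closed arc of length $2\alpha$ contains all eigenphases of $W$}\}.
\]

\subsection{Hardy spaces and the antisymmetric subspace}

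Let $\cH\subset L^2(\T)$ be the closed span of $e^{\I k\theta}$, $k\ge0$. Its projection is $\pi_+$ and its frequency operator is $D$. Let $\cP_n$ be the space of polynomials of degree at most $n$ in the entries of $W$, without conjugates. Let $\bH$ be the closure of $\bigcup_n\cP_n$ in $L^2(\U(d))$, with projection $\Pi$. The degree operator $\sN$ on $\bH$ satisfies $(e^{-t\sN}g)(W)=g(e^{-t}W)$.

\begin{fact}[Weyl's character and integration formulas; see {\cite[Section 2]{HLY26}}]\label{fact:weyl}
The map $g\mapsto\Delta(e^{\I\theta})g(\mathrm{diag}\,e^{\I\theta})/\sqrt{d!}$ is a unitary from the class functions in $L^2(\U(d))$ onto $\wedge^dL^2(\T)$. It turns $\Pi$ into $\pi_+^{\otimes d}$, and degree $n$ into total frequency $n+\binom d2$.
\end{fact}

For an arc $I$, define $T=\pi_+\one_I\pi_+$ on $\cH$. For $b>0$, let $a_b$ be the outer function on the disc with boundary modulus $|a_b|^2=\exp(-b\one_{I^c})$. Both $a_b$ and $1/a_b$ are bounded and analytic. We also write $a_b$ for the multiplication operator on $\cH$, and $A_b$ for multiplication by $\det a_b(W)$ on $\bH$. Computing $(a_b^{-1})^\dagger a_b^{-1}$ and $(A_b^{-1})^\dagger A_b^{-1}$ gives
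\begin{equation}\label{eq:factor}
\big(T+e^b(1-T)\big)^{-1}=a_ba_b^\dagger,\qquad
\cT_b^{-1}=A_bA_b^\dagger,\quad\text{where }\cT_b:=\Pi\,e^{b\tr\one_{I^c}}\big|_{\bH}.
\end{equation}

\begin{lemma}\label{lem:sums}
Let $c_m$ be the Fourier coefficients of an arc of measure $\rho\le2/3$, and let $0<t\le\rho$. If $|q(x)-q_0-q_1x\one_{x\le1}|\le A\min(x^2,1)$ for all $x>0$, then
\[
\frac1t\sum_{m\ge1}|c_m|^2q(tm)=\frac{q_0\,\rho(1-\rho)}{2t}+\frac{q_1\ln(\rho/t)}{2\pi^2}+\cO(A+|q_1|).
\]
\end{lemma}
\begin{proof}
The constant term is Parseval's identity. We have $m|c_m|^2=(1-\cos2\pi\rho m)/(2\pi^2m)$. In the sum over $m\le1/t$, the range $m\le1/\rho$ contributes $\cO(1)$. On the remaining range the cosines contribute $\cO(1)$ by partial summation. Finally, $t^{-1}\sum_mm^{-2}\min(t^2m^2,1)=\cO(1)$.
\end{proof}

\subsection{Harmonic analysis on positive matrices}

We need two standard facts. For the arc $I=(-\alpha_1,\alpha_1)$, the M\"obius map
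\begin{equation}\label{eq:cayley}
z=\frac{e^{\I\alpha_1}\zeta+1}{\zeta+e^{\I\alpha_1}},\qquad \zeta=\frac{\sin((\alpha_1+\theta)/2)}{\sin((\alpha_1-\theta)/2)}\quad\text{for }z=e^{\I\theta},
\end{equation}
takes the upper half-plane to the disc and $(0,\infty)$ to $I$. Applied to a Hermitian matrix $H$, it gives a unitary $W(H)$.

\begin{fact}[Cayley transform {\cite[Chapters IX and X]{FK94}}]\label{fact:cayley}
Up to a constant, $g\mapsto\det(H+e^{\I\alpha_1})^{-d}g(W(H))$ is a unitary from $L^2(\U(d))$ onto $L^2(\mathrm{Herm}_d,\mathrm dH)$. It maps $\bH$ onto the functions whose Fourier transform is supported in the positive semidefinite cone.
\end{fact}

The group $\mathrm{GL}_d(\C)$ acts by congruence on the positive definite matrices $\mathrm{Pos}_d$, preserving $\mathrm d^*H=\det(H)^{-d}\mathrm dH$. Let $q_j(H)$ be the ratio of the leading principal minors of orders $j$ and $j-1$. It lies between the extreme eigenvalues of $H$. For compactly supported $\chi$, $s\in\R^d$, and $O\in\U(d)$, put
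\[
\widehat\chi(s,O)=\int_{\mathrm{Pos}_d}\chi(OHO^\dagger)\prod_{j=1}^dq_j(H)^{-\I s_j+j-(d+1)/2}\,\mathrm d^*H .
\]

\begin{fact}[Helgason transform {\cite[Chapter III, \S1]{Hel08}, \cite[Chapter IV, \S5]{Hel84}}]\label{fact:helgason}
We have $\|\chi\|_2^2=C_d\iint|\Delta(s)\widehat\chi(s,O)|^2\dd s\dd O$. Multiplying $\widehat\chi$ by a bounded symmetric function of $s$ defines a bounded operator on $L^2(\mathrm{Pos}_d,\mathrm d^*H)$ that commutes with $\mathrm{GL}_d(\C)$. For unitarily invariant $\chi$, the function $\Delta(s)\widehat\chi$ is a constant times the Euclidean Fourier transform of $\chi(\mathrm{diag}\,e^{x})\prod_{i<j}\sinh\frac{x_i-x_j}2$.
\end{fact}

\section{Constructing the learning algorithm}\label{sec:algorithm}

\subsection{The tomography problem as an extremal problem for polynomials}

\begin{lemma}[cf.\ \cite{CDP08,BCD10}]\label{lem:poly}
We have $P(d,\eps,n)=\max\{\int_{\mathsf E_\eps}|g|^2:g\in\cP_n,\ \|g\|_2=1\}$. The maximum is attained by a homogeneous $g$, and by a parallel protocol without controlled queries.
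\end{lemma}
\begin{proof}
After deferring its measurements, a protocol prepares a vector $\psi(U)$ with entries in $\cP_n$ and applies a POVM. These vectors span a finite-dimensional space, on which the POVM has the form $m(\widehat U)\mu(\mathrm d\widehat U)$ with $m\succeq0$ and $\mu$ a scalar measure. For Haar-random $U$, the density of $W=\widehat U^\dagger U$ is $\int\|m(\widehat U)^{1/2}\psi(\widehat UW)\|^2\mu(\mathrm d\widehat U)$. This is a mixture of densities $|g|^2$ with $g\in\cP_n$, so $P$ is at most the maximum.

The set $\mathsf E_\eps$ is invariant under scalar phases. Different degrees are therefore orthogonal on it, and some maximizer is homogeneous, say of degree $m\le n$. By the Peter--Weyl theorem, $g(W)=\sum_{\lambda\vdash m}\sqrt{d_\lambda}\tr(W_\lambda C_\lambda)$ with $\sum_\lambda\|C_\lambda\|_2^2=1$. Here $W_\lambda$ runs over the irreducible constituents of $W^{\otimes m}$, and $d_\lambda$ is the dimension. Apply $m$ parallel queries to the probe $\bigoplus_\lambda\Ket{C_\lambda}$, and measure the covariant POVM with vectors $\bigoplus_\lambda\sqrt{d_\lambda}\Ket{\widehat U_\lambda}$. For every $U$, the outcome has density $|g(\widehat U^\dagger U)|^2$.
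\end{proof}

\subsection{Counting the poorly confined modes}

In the rest of this section $I=(-\alpha,\alpha)$. Define $\su=\ln(T/(1-T))$, so that $T=e^{-\ell(\su)}$. The next proof shows that $T$ has no eigenvalue $0$ or $1$, so $\su$ is well defined. For real $\kappa\ge0$, let $J_\kappa$ be the projection in $\cH$ onto the frequencies with $k+1\le\kappa$, and let $J_\kappa^\perp=1-J_\kappa$.

\begin{lemma}[Density of modes]\label{lem:count}
Let $f$ be bounded and real, with $\int|f(u)|(1+|u|)\dd u=\tO(1)$. Then
\[
\tr[J_\kappa f(\su)]=\Lambda\int f+\tO(1)\qquad\text{for }d/\ln d\le\rho\kappa\le2d,
\]
and $\tr[J_\kappa f(\su)]=\tO(\Lambda)$ for all smaller $\kappa$.
\end{lemma}
\begin{proof}
We may assume $f\ge0$, and then the second claim follows from the first. Let $0<t\le\rho$ and $z=e^{-t+\I\theta}$. Let $k_z$ be the normalized reproducing kernel of $\cH$ at $z$, and $\omega$ the harmonic measure of $I$ seen from $z$. Since $a_b^\dagger k_z=\overline{a_b(z)}k_z$ and $|a_b(z)|^2=e^{-b(1-\omega)}$, \eqref{eq:factor} with $x=1-e^{-b}$ gives
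\[
\langle k_z,(1-xT)^{-1}k_z\rangle=(1-x)^{-\omega}\qquad(0<x<1).
\]
Comparing moments shows that the law of $T$ in the state $k_z$ is $\mathrm{Beta}(\omega,1-\omega)$. It has no atoms, and the $k_z$ span a dense subspace. With $\delta=|\omega-\one_I(\theta)|$, the law of $\su$ has density
\[
\frac{\sin\pi\omega}{\pi}\frac{e^{\omega u}}{1+e^u}=\delta\,\frac{e^{u\one_I(\theta)}}{1+e^u}+\cO\big(\delta^2(1+|u|)\big).
\]
As a function of $\theta$, $\omega$ has Fourier coefficients $e^{-t|m|}c_m$. Hence Lemma~\ref{lem:sums} gives $\int\delta^2\dd\nu=\cO(t)$ and
\[
\int_I\delta\dd\nu=\int_{I^c}\delta\dd\nu=2\sum_{m\ge1}(1-e^{-tm})|c_m|^2=2t\Big(\frac{\ln(\rho/t)}{2\pi^2}+\cO(1)\Big).
\]
Also $\int|k_z\rangle\langle k_z|\dd\nu(\theta)=(1-e^{-2t})e^{-2tD}$. Averaging over $\theta$ therefore yields
\[
\tr[e^{-2tD}f(\su)]=\int f(u)\Big(\frac{\ln(\rho/t)}{2\pi^2}+\cO(1+|u|)\Big)\dd u .
\]
For $\tau=1/\ln d$ we have $e^{-D/(\tau\kappa)}-\tau e^{-D/\kappa}\le J_\kappa\le e^{\tau}e^{-\tau D/\kappa}$. All three exponentials have $\ln(\rho/t)=\ln d+\cO(\ln\ln d)$, and the claim follows.
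\end{proof}

\subsection{The probe state}

Fix $0<\eta<1$. In this subsection we allow $y\ge-C_0-3$, and we put $Y=y+C_0+4\ge1$. Choose a polynomial $\mathfrak p:[0,1]\to[0,1]$ with $\mathfrak p(0)=0$ and $\mathfrak p(1)=1$ such that $\mathfrak g(u)=\mathfrak p(1/(1+e^{Y-u}))$ satisfies
\begin{equation}\label{eq:step}
\int\big|\mathfrak g(u)^2-\one_{u>y}\big|(1+e^{Y-u})\dd u\le\eta .
\end{equation}
A Bernstein polynomial of the step function at $r_0=1/(1+e^{C_0+4})$, of sufficiently high degree, has this property. Indeed, these polynomials satisfy $\mathfrak p(r)\le r/r_0$ and $1-\mathfrak p(r)\le(1-r)/(1-r_0)$, so dominated convergence applies. The choice depends only on $\eta$ and $C_0$. Define
\[
R=(1+e^{Y-\su})^{-1},\qquad G=\mathfrak p(R)=\mathfrak g(\su),\qquad L=\frac{d+\Lambda(y+2\eta)}{\rho},\qquad\gamma=GJ_LG .
\]
The operator $\gamma$ has finite rank and $0\le\gamma\le1$. Let $\varpi$ be the fermionic state in which each eigenvector of $\gamma$ is occupied independently, with probability equal to its eigenvalue. In this state, the sum of a one-particle observable $O$ over all particles has mean $\tr\gamma O$ and variance $\tr\gamma O^2-\tr(\gamma O)^2$.

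To control the number of queries, we show that $G$ rarely changes a frequency by a large factor.

\begin{lemma}\label{lem:local}
Let $\widetilde G$ be a fixed polynomial in $R$, of degree $q\ge1$. For all $\kappa>0$ and $\mu\ge1$,
\[
\|J_{\mu\kappa}^\perp\widetilde GJ_\kappa\|_2^2\le\tO(1)\min\big\{-\ln(1-\mu^{-1/q}),\ \ln(1+2\rho\kappa)\big\}.
\]
\end{lemma}
\begin{proof}
Write $a_Y=\sum_j\hat a_jz^j$. We have $|a_Y|\le1$ and $a_Y'/a_Y=\frac Y\pi\sum_{m\ge1}\sin(m\alpha)z^{m-1}$. Hence $\sum_jj^2|\hat a_j|^2r^{2j-2}\le Y^2/(1-r^2)$ for $0<r<1$. Summing over dyadic blocks gives $\sum_{j>x}|\hat a_j|^2=\cO(Y^2/x)$. Moreover,
\[
\sum_{j\ge1}|\hat a_j|^2=\rho+(1-\rho)e^{-Y}-e^{-Y(1-\rho)}\le\rho .
\]
The tail beyond $x\ge0$ is thus $\tO(1)/(x+1/\rho)$. Since $1/\rho\ge2$,
\[
\|J_{\mu\kappa}^\perp a_YJ_\kappa\|_2^2\le\sum_{1\le i\le\kappa}\frac{\tO(1)}{\mu\kappa-i+1/\rho}\le\tO(1)\ln\Big(1+\frac{\kappa}{(\mu-1)\kappa+1/(2\rho)}\Big).
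\]
By \eqref{eq:factor}, $R=(a_Ya_Y^\dagger-e^{-Y})/(1-e^{-Y})$. The contraction $a_Y^\dagger$ preserves the range of $J_\kappa$, so the lemma holds for $R$. For $j\le q$ and $\kappa_i=\mu^{i/q}\kappa$, inserting projections gives $\|J^\perp_{\mu\kappa}R^jJ_\kappa\|_2\le\sum_{i<j}\|J^\perp_{\kappa_{i+1}}RJ_{\kappa_i}\|_2$. This proves the first bound. The second follows from the case $\mu=1$ and monotonicity in $\mu$.
\end{proof}

\begin{lemma}\label{lem:budget}
With probability $1-o(1)$, the state $\varpi$ has at least $d$ particles and total frequency at most $n(y+3\eta)+\binom d2$.
\end{lemma}
\begin{proof}
Let $N_\kappa$ count the particles in the range of $J_\kappa^\perp$. Then $N_0$ is the particle number, and the total frequency is at most $\int_0^\infty N_\kappa\dd\kappa$. Put $\mu=(\ln d)^{1/4}$. For $\kappa\le\mu L$, Lemmas~\ref{lem:count} and~\ref{lem:local} give
\begin{align}
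\operatorname{Var}N_\kappa&\le\tr\gamma(1-\gamma)+\|J_\kappa^\perp\gamma J_\kappa\|_2^2\notag\\
&\le\tr J_L(G^2-G^4)+\|J_L^\perp G^2J_L\|_2^2+4\|J_\kappa^\perp GJ_\kappa\|_2^2=\tO(\ln d).\label{eq:var}
\end{align}
The diagonal entries of $T$ equal $\rho$. Hence $S(\kappa):=\tr J_\kappa G^2=\rho\lfloor\kappa\rfloor+\tr J_\kappa f(\su)$, where $f=\mathfrak g^2-e^{-\ell}$. By \eqref{eq:step}, $\int f\ge-y-\eta$. Thus $\E N_0=S(L)\ge d+\eta\Lambda-\tO(1)$, and Chebyshev's inequality proves the first claim.

Next, $\E N_\kappa=\|J_\kappa^\perp GJ_L\|_2^2$. For $\kappa\le L$ this equals $S(L)-S(\kappa)+\|J_L^\perp GJ_\kappa\|_2^2$. Lemma~\ref{lem:local} gives $\E N_{\mu L}=o(1)$, so with probability $1-o(1)$ the integral of $N_\kappa$ stops at $\mu L$. The logarithmic singularity in that lemma is integrable, so
\[
\E\int_0^{\mu L}N_\kappa\dd\kappa=\int_0^L\big(S(L)-S(\kappa)\big)\dd\kappa+\tO(\mu L)=\frac{\rho L^2}2+\tO(\mu L).
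\]
The last step uses both parts of Lemma~\ref{lem:count}. By \eqref{eq:var}, the standard deviation of the integral is $\tO(\mu L\sqrt{\ln d})=o(d\Lambda/\rho)$. Finally, $\rho L^2/2=n(y+2\eta)+\binom d2+o(d\Lambda/\rho)$.
\end{proof}

\paragraph{The protocol and its success probability.} Project $\varpi$ onto the event of Lemma~\ref{lem:budget}, normalize, and trace out all but $d$ particles. The result is a mixture of states in $\wedge^d\cH$ of total frequency at most $n(y+3\eta)+\binom d2$. By Fact~\ref{fact:weyl}, it is a mixture of polynomials of degree at most $n(y+3\eta)$. The protocol samples one of them, samples a homogeneous component according to its squared norm, and runs the procedure in Lemma~\ref{lem:poly}.

Since $\cB(I)\subset\mathsf E_\eps$, the success probability is at least the expectation of $T^{\otimes d}$. This is $\E e^{-X}$, where $X=\sum_j\ell(\su_j)$ is summed over the particles. Apply Lemma~\ref{lem:count} to $e^Y\mathfrak g^2\ell=\cO(e^{-|u-Y|})$, and use \eqref{eq:step} and $e^{-Y}\le\cL(y)$. This gives
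\[
\E\nolimits_\varpi X=\tr[J_L(\mathfrak g^2\ell)(\su)]\le\Lambda\big(\cL(y)+\eta e^{-Y}\big)+\tO(e^{-Y})\le(1+\eta+o(1))\Lambda\cL(y).
\]
The projection changes the state by $o(1)$ in trace norm. The laws of $X$ before and after it can therefore be coupled to agree with probability $1-o(1)$. Discarding particles only decreases $X$. Jensen's inequality, conditioned on agreement, bounds the success probability below by $(1-o(1))\exp(-(1+o(1))\E_\varpi X)$.

Now run the construction with $y-3\eta$ in place of $y$, and note that $\cL(y-3\eta)\le e^{3\eta}\cL(y)$. Since $\eta$ is arbitrary, \eqref{eq:range} gives
\begin{equation}\label{eq:achieve}
\ln\frac1{P(d,\eps,n)}\le(1+o(1))\Lambda\cL(y).
\end{equation}

\section{Proof of Theorem~\ref{thm:profile}}

It remains to prove the reverse of \eqref{eq:achieve}. We first prove two inequalities for arbitrary elements of $\bH$. We then reduce the success event to a fixed arc and combine them.

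\subsection{Exponential moments of polynomials}

\begin{lemma}\label{lem:traces}
Let $p_m(W)=\tr W^m$. Every polynomial $g$ satisfies $\sum_{m\ge1}\|\Pi\,\overline{p_m}\,g\|_2^2\le\langle g,\sN g\rangle$.
\end{lemma}
\begin{proof}
Consider polynomials $F$ with values in $\C^{d\times d}$, with the inner product of $\bH\otimes\C^{d\times d}$. Define
\[
(\mathsf PF)_{ab}=\sum_c\mathcal R_{bc}F_{ac},\qquad\mathcal R_{bc}=\sum_eW_{eb}\frac{\partial}{\partial W_{ec}} .
\]
The $\mathcal R_{bc}$ generate right translations, so $\mathcal R_{bc}^\dagger=\mathcal R_{cb}$. Thus $\mathsf P$ is self-adjoint on each homogeneous component. In the Bargmann inner product, multiplication by $W_{eb}$ is adjoint to $\partial/\partial W_{eb}$, and the quadratic form of $\mathsf P$ is $\sum_{a,e}\|\sum_c\partial F_{ac}/\partial W_{ec}\|^2$. So the eigenvalues of $\mathsf P$ are nonnegative, and $\mathsf P\succeq0$ in the original inner product as well.

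Let $\mathsf S$ be the isometry $F\mapsto WF$. Let $\Omega$ send $g$ to $g$ times the identity matrix, so that $\Omega^\dagger F=\tr F$. The product rule gives $\mathsf{PS}=\mathsf S(\mathsf P+\Omega\Omega^\dagger)$. In particular, $\mathsf P$ commutes with the projection $\mathsf{SS}^\dagger$, whence
\[
\mathsf P\succeq\mathsf{PSS}^\dagger=\mathsf S(\mathsf P+\Omega\Omega^\dagger)\mathsf S^\dagger .
\]
Iterating yields $\mathsf P\succeq\sum_{m\ge1}\mathsf S^m\Omega\Omega^\dagger(\mathsf S^\dagger)^m$. Evaluate both sides on $\Omega g$, using $\Omega^\dagger\mathsf P\Omega=\sN$ and $\Omega^\dagger\mathsf S^m\Omega=p_m$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $V:\T\to\R$ be real-analytic and $t>0$. For all $g\in\bH$,
\[
\int e^{\tr V}|e^{-t\sN}g|^2\le\exp\big(d\widehat V_0+\cE_t(V)\big)\|g\|_2^2,\qquad\cE_t(V):=\sum_{m\ge1}\frac{m|\widehat V_m|^2}{1-e^{-2tm}} .
\]
\end{lemma}
\begin{proof}
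It suffices to treat polynomials. For $0\le s\le t$ put
\[
g_s=\exp\Big(\sum_{m\ge1}\widehat V_m\frac{\sinh ms}{\sinh mt}\,p_m\Big)e^{-s\sN}g,\qquad v_m(s)=\widehat V_m\frac{me^{ms}}{\sinh mt}.
\]
Then $\partial_sg_s=(\sum_mv_mp_m-\sN)g_s$. The homogeneous expansion of $g_s$ converges exponentially, so Lemma~\ref{lem:traces} applies to it. By Cauchy--Schwarz,
\[
\partial_s\|g_s\|_2^2\le2\|v(s)\|_{\ell^2}\|g_s\|_2\langle g_s,\sN g_s\rangle^{1/2}-2\langle g_s,\sN g_s\rangle\le\tfrac12\|v(s)\|_{\ell^2}^2\|g_s\|_2^2 .
\]
Integrate, using $\frac12\int_0^t\|v(s)\|_{\ell^2}^2\dd s=\cE_t(V)$ and $|g_t|^2=e^{\tr V-d\widehat V_0}|e^{-t\sN}g|^2$.
\end{proof}

To apply the lemma to $\phi\in\cP_n$, we take $g=e^{t\sN}\phi$, for which $\|g\|_2^2\le e^{2tn}\|\phi\|_2^2$.

\subsection{An exclusion principle for arbitrary protocols}

Let $\mathrm{PW}_\sigma\subset L^2(\R)$ be the Paley--Wiener space with reproducing kernel $K(u,v)=\frac{\sin\pi\sigma(u-v)}{\pi(u-v)}$. The next lemma assumes no permutation symmetry.

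\begin{lemma}\label{lem:exclusion}
Suppose that $\Psi\in\mathrm{PW}_\sigma^{\otimes d}$ vanishes whenever two coordinates coincide. Let $f\ge0$ be bounded and integrable, with $\varphi=e^f-1$ in the Sobolev space $H^1(\R)$. Then
\[
\int_{\R^d}|\Psi|^2e^{\sum_jf(u_j)}\dd u\le\exp\Big(\sigma\int f+\|\varphi\|_2^2+\|\varphi'\|_2^2\Big)\|\Psi\|_2^2 .
\]
\end{lemma}
\begin{proof}
Fix $j$ distinct coordinates of $\Psi$ at $u_1,\dots,u_j$, take the squared norm in the others, and sum over all ordered choices of the coordinates. Call the result $\varrho_j(u_1,\dots,u_j)$. We claim that
\begin{equation}\label{eq:corr}
\varrho_j(u_1,\dots,u_j)\le\det[K(u_a,u_b)]_{a,b\le j}\,\|\Psi\|_2^2 .
\end{equation}
We prove this for every closed subspace of $\mathrm{PW}_\sigma$, with $K$ its kernel.

Let $Q_i$ project the $i$th tensor factor onto $K(\cdot,u_1)$. The hypothesis gives $Q_iQ_{i'}\Psi=0$ for $i\ne i'$. The vectors $Q_i\Psi$ are therefore orthogonal, and Bessel's inequality gives $\sum_i\|Q_i\Psi\|_2^2\le\|\Psi\|_2^2$. This is the case $j=1$. For $j>1$ we may assume $K(u_1,u_1)>0$. After one coordinate is fixed at $u_1$, the remaining function vanishes on the diagonals and also vanishes at $u_1$ in each variable. The subspace of functions vanishing at $u_1$ has kernel $K(v,v')-K(v,u_1)K(u_1,v')/K(u_1,u_1)$. Induction and the Schur complement formula prove \eqref{eq:corr}.

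Expanding $\prod_j(1+\varphi(u_j))$ and using \eqref{eq:corr} bounds the integral by $\det(1+K\varphi K)\|\Psi\|_2^2$. Let $\langle\cdot\rangle_i$ denote averages in an orthonormal eigenbasis of $K\varphi K$ on $\mathrm{PW}_\sigma$. Taylor's theorem gives $\ln(1+\langle\varphi\rangle_i)\le\langle f\rangle_i+\frac12(\langle\varphi^2\rangle_i-\langle\varphi\rangle_i^2)$. Summing over $i$,
\[
\ln\det(1+K\varphi K)\le\sigma\int f+\frac14\iint K(u,v)^2(\varphi(u)-\varphi(v))^2\dd u\dd v .
\]
Using $|K(u,v)|\le1/(\pi|u-v|)$ and splitting at $|u-v|=1$, the last term is at most $(2\|\varphi'\|_2^2+8\|\varphi\|_2^2)/(4\pi^2)$.
\end{proof}

Fix $B\ge2C_0+2$, and put
\begin{equation}\label{eq:beta}
b=y+B>0,\qquad\beta=\frac{\ell(y)}{\ell(-B)-\ell(y)}\le\frac{2\ell(y)}B\le1 .
\end{equation}

\begin{lemma}\label{lem:interp}
Let $I_0\subset I$ be concentric arcs of half-lengths $\alpha_0\le(1-1/d)\alpha_1$ and $\alpha_1\le2\pi/3$. Define $A_b$ using $I$. Every $\phi\in\bH$ satisfies
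\[
\int_{\cB(I_0)}|\phi|^2\le\mathcal N\,\|\phi\|_2^{2(1-\beta)}\|A_b^\dagger\phi\|_2^{2\beta},\qquad
\ln\mathcal N=-\Lambda\cL(y)+\beta\Lambda\Big(\frac{B^2}2+2\Big)+\cO(\cL(y)).
\]
\end{lemma}
\begin{proof}
Rotate so that $I=(-\alpha_1,\alpha_1)$, and put $\mathcal M=\one_{\cB(I)}\cT_b^\beta\,\Pi\,\one_{\cB(I)}$. Let $\chi$ be a unit vector supported in $\cB(I_0)$. Cauchy--Schwarz, Jensen's inequality, and \eqref{eq:factor} give
\[
|\langle\chi,\phi\rangle|^2\le\langle\chi,\mathcal M\chi\rangle\langle\phi,\cT_b^{-\beta}\phi\rangle\le\langle\chi,\mathcal M\chi\rangle\,\|\phi\|_2^{2(1-\beta)}\|A_b^\dagger\phi\|_2^{2\beta}.
\]
It suffices to show that $\langle\chi,\mathcal M\chi\rangle\le\mathcal N$.

\emph{Diagonalizing $\mathcal M$.} Pass to Hermitian matrices by Fact~\ref{fact:cayley}. The congruence action of $\mathrm{GL}_d(\C)$, made unitary by its Jacobian, preserves $\bH$. It also preserves $\tr\one_{I^c}$, which is the number of negative eigenvalues of $H$. Hence it commutes with $\mathcal M$. After multiplying by $\det(H)^{d/2}$, we regard $\chi$ as a function on $\mathrm{Pos}_d$ and $\mathcal M$ as an invariant operator on $L^2(\mathrm{Pos}_d,\mathrm d^*H)$.

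On class functions, Fact~\ref{fact:weyl} identifies $\mathcal M$ with $[\widetilde T(\widetilde T+e^b(1-\widetilde T))^\beta]^{\otimes d}$, where $\widetilde T=\one_I\pi_+\one_I$. Set $\zeta=e^x$ in \eqref{eq:cayley}, and identify $L^2(I)$ with $L^2(\R,\mathrm dx)$ through the weight $e^{x/2}/(e^x+e^{\I\alpha_1})$. The Cauchy kernel of $\pi_+$ turns $\widetilde T$ into convolution with $\frac12\delta_0+\mathrm{p.v.}\frac{\I}{4\pi\sinh(x/2)}$. Its Fourier multiplier is $\frac12(1+\tanh\pi s)=e^{-\ell(2\pi s)}$. Furthermore,
\[
\Delta(z)\prod_j\frac{e^{x_j/2}}{e^{x_j}+e^{\I\alpha_1}}=\mathrm{const}\cdot\frac{\det(H)^{d/2}}{\det(H+e^{\I\alpha_1})^{d}}\prod_{i<j}\sinh\frac{x_i-x_j}2\qquad(H=\mathrm{diag}\,e^x).
\]
By Fact~\ref{fact:helgason}, $\mathcal M$ thus agrees on unitarily invariant functions with the Helgason multiplier
\[
\exp\sum_jf_0(2\pi s_j),\qquad f_0(u)=\beta\ell(u-b)-(1+\beta)\ell(u).
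\]
Both operators commute with $\mathrm{GL}_d(\C)$. Translates of unitarily invariant functions span a dense subspace, because these functions include an approximate identity. So the two operators are equal.

\emph{Applying the exclusion principle.} By \eqref{eq:cayley}, on the support of $\chi$ all eigenvalues of $H$ lie in $[1/(\pi d),\pi d]$. The same then holds for the $q_j$. Consequently, for almost every $O$, the function $\Delta(s)\widehat\chi(s,O)$ of $u=2\pi s$ belongs to $\mathrm{PW}_\sigma^{\otimes d}$, with
\[
\sigma=\frac{\ln(\pi d)}{2\pi^2}=\Lambda+\cO(1).
\]
It vanishes on the diagonals because $\widehat\chi$ is continuous. Apply Lemma~\ref{lem:exclusion} with $f=\max(f_0,0)$, and integrate over $O$. This gives $\ln\langle\chi,\mathcal M\chi\rangle\le\sigma\int f+\|\varphi\|_2^2+\|\varphi'\|_2^2$.

The function $v\mapsto\ln(1+e^b(e^v-1))$ is concave and vanishes at $0$, so $\ell(u-b)/\ell(u)$ increases with $u$. Our choice of $\beta$ makes $f_0(y)=0$. Hence $f=f_0\one_{u>y}$, and
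\[
\int f=\beta\cL(-B)-(1+\beta)\cL(y)\le\beta\Big(\frac{B^2}2+2\Big)-\cL(y).
\]
Finally, $\varphi$ and $\varphi'$ are $\cO(e^{-u})\one_{u>y}$. By \eqref{eq:range}, all remaining terms are $\cO(\cL(y))$.
\end{proof}

\subsection{Reformulating the success probability}

Let $g\in\cP_n$ be a homogeneous maximizer in Lemma~\ref{lem:poly}. In this subsection, probabilities refer to the eigenphases $\theta_1,\dots,\theta_d$ under the density $|g|^2$. We first pin one eigenphase. Put $d'=d-1$ and $n'=n+d-1$. For $O\in\U(d)$ and $W'\in\U(d')$, define
\[
\phi_O(W')=\det(1-W')\,g\big(O(1\oplus W')O^\dagger\big).
\]
This is a polynomial of degree at most $n'$. Since $|g|$ is invariant under scalar phases, Weyl's integration formula gives, for every nonnegative symmetric function $\Upsilon$ of $d'$ phases,
\begin{equation}\label{eq:pin}
\E\sum_{j=1}^d\Upsilon\big((\theta_i-\theta_j)_{i\ne j}\big)=\int_{\U(d)}\int_{\U(d')}\Upsilon(W')|\phi_O(W')|^2\dd W'\dd O .
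\end{equation}
In particular, $\int\|\phi_O\|_2^2\dd O=d$. We also record a consequence of \eqref{eq:offset}: if $\rho_*=\rho(1+\vartheta/d)$ with $|\vartheta|\le\ln^3d$, then
\begin{equation}\label{eq:shift}
\frac{\rho_*n'}{d'}-\frac{d'(1-\rho_*)}2=\Lambda y+\frac\vartheta2+\cO(1).
\end{equation}

Next we construct a weight that selects the upper end of the spectrum. Set
\[
h=\frac\alpha d,\qquad w=h(\ln d)^{3/4},\qquad\xi=h\ln^3d,\qquad\tau=\frac1{\ln d},\qquad M=\ln\ln d,
\]
and from now on let $I_0=[-2\alpha-w,w]$ and $I=[-2\alpha-2w,2w]$. Let $\Gamma$ be the wrapped normal density with standard deviation $h$, with respect to $\mathrm d\theta$. Its mass outside $[-w,w]$ is negligible. Define
\[
V_1=M\,\Gamma*\one_{[0,3\xi]},\qquad V_2=\tau\,\Gamma*\one_{I^c},\qquad\Xi_i(c)=\exp\Big(-\sum_jV_i(\theta_j-c)\Big),
\]
and
\[
Z=\int_\T M\sum_j\Gamma(\theta_j-c)\,\Xi_1(c)\,\Xi_2(c)\dd c\ \le\ Md .
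\]
Let $Z_0$ be the same integral restricted to those $c$ for which every $\theta_j-c$ lies in $I_0$.

\begin{lemma}\label{lem:select}
On $\mathsf E_\eps$ we have $Z_0\ge1-o(1)$. Moreover, $\E Z\le1+o(1)$.
\end{lemma}
\begin{proof}
Both claims use the identity
\begin{equation}\label{eq:deriv}
\Xi_1'(c)=M\sum_j\big[\Gamma(\theta_j-c)-\Gamma(\theta_j-c-3\xi)\big]\,\Xi_1(c).
\end{equation}
On $\mathsf E_\eps$, the spectrum lies in $[\theta_*-2\alpha,\theta_*]$ for some eigenphase $\theta_*$. For $|c-\theta_*|\le w$, all $\theta_j-c$ lie in $I_0$, and so $\Xi_2(c)=1-o(1)$. Also $\Xi_1(\theta_*+w)=1-o(1)$, whereas $\Xi_1(\theta_*-w)\le e^{-V_1(w)}=o(1)$. Integrating \eqref{eq:deriv} proves the first claim.

Call a spectrum \emph{regular} if any two points $c$ with $\Xi_2(c)>d^{-2}$ are within distance $\xi$. These points then lie in an arc $\mathcal J$ of length $2\xi$, and the rest of the circle contributes at most $M/d$ to $Z$. In the integral over $\mathcal J$, delete the eigenphases farther than $w$ from $\mathcal J$. Their terms in the sum contribute negligibly, and deleting them only increases $\Xi_1$. For the remaining eigenphases, the negative terms in \eqref{eq:deriv} have negligible integral over $\mathcal J$. Since $0\le\Xi_i\le1$, we get $Z\le1+o(1)$ for regular spectra. It remains to show that irregular spectra have negligible probability.

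We have $V_2\ge\tau/3$ outside $I$. If $\Xi_2(c)>d^{-2}$, at most $6\ln^2d$ eigenphases therefore lie outside $c+I$. For an irregular spectrum, all but $12\ln^2d$ eigenphases lie in an intersection $(c+I)\cap(c'+I)$ with $c,c'$ more than $\xi$ apart. This set consists of at most two arcs, of total length at most $2\alpha+4w-\xi$. Rotate one of the eigenphases in it to $0$. Extend the arcs by $w$ at each end, round their endpoints outwards to $h\mathbb Z$, and enlarge them by a fixed rule to total length $2\alpha-\xi/2$. The result is one of $\cO(d^4)$ deterministic sets $S$. Each is a union of at most two arcs and has measure $\rho_S=\rho(1-\ln^3d/(4d))$.

Put $V_S=-\Gamma*\one_{S^c}$. For the set just obtained, the other $d'$ rotated eigenphases satisfy $\tr V_S\ge-12\ln^2d-1$. On the other hand, $m/(1-e^{-2tm})\le\frac1{2t}+m$, and the $m$th Fourier coefficient of $V_S$ has modulus at most $\min(\rho,1/m)e^{-h^2m^2/2}$. Together with Parseval's identity, this gives $\cE_t(V_S)\le\rho_S(1-\rho_S)/(4t)+\cO(\ln d)$. Lemma~\ref{lem:moment} in dimension $d'$, with $2t=\rho_S/d'$, and \eqref{eq:shift} now yield
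\[
\int e^{\tr V_S}|\phi_O|^2\le\exp\Big(-\frac18\ln^3d+\tO(\ln d)\Big)\|\phi_O\|_2^2 .
\]
Markov's inequality, \eqref{eq:pin}, and a union bound over $S$ finish the proof.
\end{proof}

Let $V=V_1+V_2$, and define $F=\exp(-d'\widehat V_0/2-\sum_{m\ge1}\widehat V_mp_m)$ on $d'\times d'$ matrices. This function is entire, and $|F|^2=e^{-\tr V}$ on $\U(d')$. Consider the polynomials $\phi(W')=\phi_O(e^{-\I x}W')$, weighted by the measure $\mathrm d\mathfrak m=M\Gamma(x)e^{-V(x)}\dd x\dd O$. Substitute $x=\theta_j-c$ in the $j$th term of $Z$ and of $Z_0$. Then \eqref{eq:pin} and Lemma~\ref{lem:select} give
\begin{equation}\label{eq:fixed}
(1-o(1))P(d,\eps,n)\le\int\|\one_{\cB(I_0)}F\phi\|_2^2\dd\mathfrak m,\qquad
\int\|F\phi\|_2^2\dd\mathfrak m\le1+o(1),\qquad
\int\|\phi\|_2^2\dd\mathfrak m\le Md .
\end{equation}

\subsection{Bounding the remaining factor}

To apply Lemma~\ref{lem:interp} to $F\phi$, we need to bound its last factor. This is where the number of queries enters.

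\begin{lemma}\label{lem:tilt}
For every polynomial $\phi$ of degree at most $n'$ on $\U(d')$,
\[
\|A_b^\dagger F\phi\|_2^2\le\exp\Big(-\frac\Lambda2(B^2-C_0^2)+o(\Lambda)\Big)\|\phi\|_2^2 .
\]
\end{lemma}
\begin{proof}
Write $y_\pm=\max(\pm y,0)$ and $B'=b-y_+=B-y_->0$. Put $\rho_I=\nu(I)=\rho(1+2(\ln d)^{3/4}/d)$ and $2t=B'\rho_I/d'$, so that $t\asymp h$. Let $F_+(W')=F(e^tW')$. Then $|F_+|^2=e^{-\tr V_+}$, where $V_+$ has Fourier coefficients $e^{t|m|}\widehat V_m$. Since $Fe^{-t\sN}=e^{-t\sN}F_+$,
\[
\big(A_b^\dagger Fe^{-t\sN}\big)^\dagger=\Pi\,\overline{F_+}\,\det a_b(e^{-t}W')\,e^{-t\sN}.
\]
The multiplier on the right has squared modulus $\exp\tr(-V_+-b\,\mathsf K_t*\one_{I^c})$. Here $\mathsf K_t$ is the Poisson kernel, which multiplies Fourier coefficients by $e^{-t|m|}$. Adding the nonnegative function $V+y_+\Gamma*\one_{I^c}$ bounds this squared modulus by $\exp\tr(\Phi_1+\Phi_2)$, where
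\[
\Phi_1=y_+\Gamma*\one_{I^c}-b\,\mathsf K_t*\one_{I^c},\qquad\Phi_2=V-V_+ .
\]
Their means are $-B'(1-\rho_I)$ and $0$. By Lemma~\ref{lem:moment},
\begin{equation}\label{eq:exponent}
\ln\frac{\|A_b^\dagger F\phi\|_2^2}{\|\phi\|_2^2}\le2tn'-d'B'(1-\rho_I)+\cE_t(\Phi_1+\Phi_2).
\end{equation}

To evaluate $\cE_t(\Phi_1)$, apply Lemma~\ref{lem:sums} to the arc $I$ and the function
\[
q(x)=\frac{x\big(be^{-x}-y_+e^{-(h/t)^2x^2/2}\big)^2}{1-e^{-2x}} .
\]
It has $q_0=B'^2/2$, $q_1=B'^2/2-bB'$, and $A=\tO(1)$. Therefore
\[
\cE_t(\Phi_1)=\frac{B'd'(1-\rho_I)}2+\Lambda\Big(\frac{B'^2}2-bB'\Big)+\tO(1).
\]

We now check that $\Phi_2$ contributes little. Put $r_m=\tau\min(\rho_I,1/m)+M\min(\xi,1/m)$. Then $|(\widehat\Phi_2)_m|\le r_m(e^{tm}-1)e^{-h^2m^2/2}$, so
\[
\frac{m\,|(\widehat\Phi_2)_m|}{1-e^{-2tm}}=\cO(mr_me^{-hm}).
\]
The Fourier coefficients of both $\Phi_1$ and $\Phi_2$ are $\tO(1/m)$. Hence
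\[
|\cE_t(\Phi_1+\Phi_2)-\cE_t(\Phi_1)|\le\tO(1)\sum_{m\ge1}r_me^{-hm}=\tO\big(\tau\ln d+M\ln(\xi/h)\big)=\tO(1).
\]
By \eqref{eq:shift}, the right side of \eqref{eq:exponent} equals
\[
\Lambda\Big(B'y+\frac{B'^2}2-bB'\Big)+o(\Lambda)=-\frac\Lambda2(B^2-y_-^2)+o(\Lambda).
\]
Since $y_-\le C_0$, the lemma follows.
\end{proof}

We can now conclude. The arcs $I_0\subset I$ satisfy the hypotheses of Lemma~\ref{lem:interp} in dimension $d'$, and replacing $d$ by $d'$ changes $\Lambda$ by $o(1)$. Apply that lemma to $F\phi$ in \eqref{eq:fixed}. H\"older's inequality for the measure $\mathfrak m$ and Lemma~\ref{lem:tilt} give
\[
P(d,\eps,n)\le(1+o(1))\,\mathcal N\,\Big(Md\;e^{-\Lambda(B^2-C_0^2)/2+o(\Lambda)}\Big)^{\beta}.
\]
The two terms $\beta\Lambda B^2/2$ cancel. Since $\ln(Md)=2\pi^2\Lambda+o(\Lambda)$, we are left with
\[
\ln P(d,\eps,n)\le-\Lambda\cL(y)+\beta\Lambda\Big(2+2\pi^2+\frac{C_0^2}2+o(1)\Big)+\cO(\cL(y))+o(1).
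\]
By \eqref{eq:range} and \eqref{eq:beta}, the right side is at most $-(1-C/B-o(1))\Lambda\cL(y)$, where $C$ depends only on $C_0$. Let $d\to\infty$ and then $B\to\infty$. Together with \eqref{eq:achieve}, this proves Theorem~\ref{thm:profile}, and hence Theorem~\ref{thm:main}.\hfill$\square$

\end{document}
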